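# The Cost of Combinatorial Bernoulli Factories

Claude

*Autonomous unpublished manuscript*

### Weight-Free Projections, Lazy Evaluation, and Exact Perfect Matchings

**Abstract.** A Bernoulli factory for a polytope $P\subseteq[0,1]^d$ flips $d$ coins whose unknown biases form a point $x\in P$. It returns a random vertex with mean exactly $x$. Niazadeh, Paes Leme, and Schneider determined which polytopes have a factory, but their factory for bipartite perfect matchings needs exponentially many flips. We determine the optimal expected number of flips for every polytope, up to a polynomial. First, this number lies between $1/\zeta$ and $(2d/\zeta)^{O(1)}$, where $\zeta$ is the smallest slack between a vertex and a facet that misses it. Second, it follows that a $0/1$ polytope has either no factory or a factory with polynomially many flips. Third, for $n\times n$ perfect matchings we give a factory with $O(n^4\log n)$ expected flips and polynomial expected time. All upper bounds hold uniformly on the closed polytope. The main tool is a projection whose norm does not depend on its weights, modelled on the vertex viscosity bound of Li, Sha, and Yang.

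**Keywords:** Bernoulli factories, exact sampling, Birkhoff polytope, unbiased estimation

## 1 Introduction

A doubly stochastic matrix $x$ is the mean of a random permutation matrix. If $x$ is known, a Birkhoff–von Neumann decomposition samples such a permutation. Now suppose that $x$ is unknown, and that we can only flip coins with the biases $x_{ij}$. Can we still sample a permutation with mean exactly $x$? An estimate of $x$ is not enough, because rounding it into the polytope creates bias. Exactness matters in mechanism design, where a biased allocation can break incentive compatibility (Dughmi et al., 2017; Cai et al., 2021).

Niazadeh et al. (2021) show that the answer is yes. More generally, a polytope has such a *Bernoulli factory* exactly when it is the intersection of the cube with an affine space. Their factory for matchings repeats a trial in which $2n-1$ coins must all show heads. At the uniform matrix it needs $n^{2n-1}$ trials in expectation, and its cost is unbounded near the vertices.

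Later work gives explicit factories for flow polytopes (Niazadeh et al., 2024) and factories that halt on the boundary (Paes Leme and Schneider, 2023). These works leave open whether the cost can be polynomial. To our knowledge, no polynomial bound is known, even for matchings.

The obstacle is a rare coin. A bias $\varepsilon$ takes about $1/\varepsilon$ flips to measure, so a uniformly fast factory can measure it only with probability about $\varepsilon$. Thus this coin may change the estimate of $x$ only by about $\varepsilon$. Conversely, the noise of the other coins may change its coordinate only by about $\varepsilon$, or the estimate becomes negative.

Li, Sha, and Yang (2026, Lemmas 5.1–5.2) prove a bound of this kind in their study of Sinkhorn layers. A weighted projection onto the tangent space of the Birkhoff polytope is an average of bounded spanning-tree solutions. Thus its bound does not depend on the weights, and each entry moves in proportion to its own size. For them this *viscosity* makes training slow. We use it to make sampling fast.

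**Contributions.** One parameter governs the cost: the vertex–facet slack $\zeta(P)$.

1. **The optimal cost (Section 3).** The optimal number of flips lies between $1/\zeta$ and $(2d/\zeta)^{O(1)}$. Thus every $0/1$ polytope with a factory has one with polynomially many flips.
2. **A weight-free projection (Section 4).** We construct a projection with the viscosity property for every polytope that has a factory. Pairs of faces take the place of spanning trees.
3. **Exact and lazy estimates (Section 5).** We turn the projection into a nonnegative unbiased estimate, and we evaluate it without waiting for all the coins.
4. **Perfect matchings (Section 6).** A separate combinatorial construction uses $O(n^4\log n)$ flips and polynomial time.

**Related work.** Keane and O'Brien (1994) characterize factories for one coin. Nacu and Peres (2005) and Holtz et al. (2011) relate their speed to smoothness. Weighted least squares as an average of basic solutions is classical (Ben-Tal and Teboulle, 1990). Our projection also resembles the layered least squares of Vavasis and Ye (1996), and $\zeta$ is a version of the vertex–facet distance of Beck and Shtern (2017).

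Section 5 borrows Richardson extrapolation, random truncation (Rhee and Glynn, 2015), and inverse-probability weights (Horvitz and Thompson, 1952). Section 6 borrows the cycle decomposition of a Markov chain (Qian and Qian, 1982). Goel et al. (2013) use a similar walk to find a matching in a known matrix.

## 2 Setting and notation

**Factories.** Let $P\subseteq[0,1]^d$ be a polytope with at least two vertices. A *factory* for $P$ uses private randomness and adaptively chosen flips. Coin $i$ shows heads with probability $x_i$, independently at each flip. For every $x\in P$, the factory must halt almost surely and return a vertex with mean $x$. We define
$$N(P):=\inf_{\text{factories}}\ \sup_{x\in P}\ \mathbb E_x[\text{number of flips}],$$
with $N(P)=\infty$ if there is no factory. The private randomness may be real-valued. This adds no power, because the law of the next action, given the history, does not depend on $x$.

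**Slacks.** The *slacks* are the $2d$ functions $x_i$ and $1-x_i$. With $\max\emptyset:=0$, let
$$\zeta=\zeta(P):=\min_{\text{facets }F}\ \min_{\text{vertices }v\notin F}\ \max\{s(v):\ s\text{ is a slack that vanishes on }F\}.$$
Thus $\zeta>0$ exactly when every facet is cut out by a slack, that is, when $P=[0,1]^d\cap\operatorname{aff}P$.

**The cone.** Assume that $\zeta>0$. The slacks that vanish on one facet are proportional on $P$, and we keep the largest. This gives $m$ slacks, with $2\le m\le2d$, and one flip simulates a coin for any of them. Because $P$ is bounded, they map $\operatorname{aff}P$ injectively onto an affine space that misses the origin. In Sections 4 and 5 we identify $P$ with its image in $[0,1]^m$.

Let $V$ be the vertex set, $L:=\operatorname{span}V$, and $K:=L\cap\mathbb R^m_{\ge0}$. Then $K$ is the cone generated by $V$, and a linear functional $\ell$ on $L$ equals one on $P$. Every nonzero coordinate of a vertex is in $[\zeta,1]$.

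We put $M:=m/\zeta\ge2$. We write $A\lesssim B$ if $A\le M^cB$ for an absolute constant $c$. The symbols $\odot$ and $\oslash$ denote entrywise multiplication and division.

**Faces.** For $S\subseteq[m]$, let $S^\circ$ be the union of the vertex supports that are contained in $S$. Note that $[m]^\circ=[m]$. Let $L_S$ be the space of vectors in $L$ that vanish outside $S^\circ$. For $y\ge0$, the *bottleneck* of coordinate $j$ is
$$b_j(y):=\max_{v\in V,\ v_j>0}\ \min_{i\in\operatorname{supp}v}y_i .$$
It is continuous, monotone, and homogeneous of degree one. Also, $j\in\{i:y_i\ge\theta\}^\circ$ if and only if $b_j(y)\ge\theta$. The proofs rely on three facts.

- **(F1)** Every $z\in K$ equals $\sum_{a=1}^m\lambda_av_a$ with $\lambda_a\ge0$ and $v_a\in V$. A fixed triangulation of $K$ selects this decomposition. It satisfies $\sum_a\lambda_a=\ell(z)\le\|z\|_1/\zeta$.
- **(F2)** For every $S$ there is $w_S\in K\cap L_S$ with entries in $[1,M]$ on $S^\circ$. To get it, add one vertex for each $j\in S^\circ$ and divide by $\zeta$.
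- **(F3)** For $z\in K$ we have $b_j(z)\le z_j\le Mb_j(z)$. Indeed, if $z_j>0$, some term of (F1) has $\lambda_a(v_a)_j\ge z_j/m$, and then $z_i\ge z_j/M$ on the support of $v_a$.

## 3 The optimal number of flips

**Theorem 3.1 (Cost of a factory).** *There is an absolute constant $c$ such that every polytope $P\subseteq[0,1]^d$ with at least two vertices satisfies*
$$\frac1{\zeta(P)}\ \le\ N(P)\ \le\ \Big(\frac{2d}{\zeta(P)}\Big)^{c}.$$

*Proof sketch.* Before a factory returns a vertex $v\notin F$, it must see an outcome that is impossible on the facet $F$. This gives the lower bound. For the upper bound, Sections 4 and 5 produce a random $Y\in K$ with mean $x$, polynomial norm, and polynomial cost. Rejection sampling turns $Y$ into a vertex. ∎

The distinction between $\zeta=0$ and $\zeta>0$ recovers the known existence criterion. If all vertices are $0/1$ vectors, then $\zeta\in\{0,1\}$, and we get a dichotomy.

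**Corollary 3.2 (Impossible or polynomial).** *A $0/1$ polytope in $[0,1]^d$ has either no factory or $N(P)\le(2d)^c$. The second case includes every polytope $\{x\in[0,1]^d:Ax=b\}$ with $A$ totally unimodular and $b$ integral.*

Thus perfect matchings and $f$-factors in bipartite graphs, unit-capacity flows, and $k$-subsets all need only polynomially many flips.

## 4 A weight-free projection

We first attach two bounded linear maps to each face. Let $R_S$ be the orthogonal projection of $\mathbb R^m$ onto $L_S$.

**Lemma 4.1 (Face maps).** *For every $S$ there is a linear map $\Lambda_S:\mathbb R^m\to L$ that reads only the coordinates outside $S^\circ$ and satisfies*
$$\|\Lambda_S\|\lesssim1,\qquad R_S\Lambda_S=0,\qquad \Lambda_Su=u-R_Su\quad(u\in L).$$

Next we average these maps over random faces. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a vector $u>0$, let the random set $S(u)$ contain each $i$ independently with probability $\chi(u_i)$. For $y>0$ and a scale $\theta\in2^{\mathbb Z}$, define
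$$\Pi_\theta(y):=\mathbb E\big[R_{S(y/\theta)}\,\Lambda_{S(y/(2\theta))}\big],\qquad \Pi(y):=\sum_\theta\Pi_\theta(y),$$
where the two sets are independent.

**Lemma 4.2 (Weight-free projection).** *Let $y>0$.*

*(a) We have $\|\Pi_\theta(y)\|\lesssim1$, and $\Pi_\theta(y)=0$ unless $\theta<y_i<4\theta$ for some $i$. The entry $(j,l)$ of $\Pi_\theta(y)$ is zero unless $b_j(y)>\theta$ and $b_l(y)<4\theta$.*

*(b) The map $\Pi(y)$ is a projection onto $L$, and $\|\Pi(y)\|\lesssim1$.*

*(c) If $y\in K$, then $|(\Pi(y)(y\odot C))_j|\lesssim y_j\|C\|_\infty$ for all $C\in\mathbb R^m$.*

Part (c) is the analogue of the entrywise bound of Li et al. (2026). Near $K$, the point $\Pi(y)y$ is nonnegative. Far from $K$ it needs a correction, which we add scale by scale. We write $D_i:=y_i\partial_i$, and $D^\alpha$ for a product of these operators.

**Theorem 4.3 (Viscous retraction).** *There is a map $f:\mathbb R^m_{\ge0}\to K$ with Lipschitz constant $\lesssim1$ such that $f(x)=x$ on $K$. It is smooth for $y>0$. There, for all $i,j$ and $|\alpha|\le3$,*
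$$f_j(y)\ge\tfrac18b_j(y),\qquad|D^\alpha f_j(y)|\lesssim b_j(y),\qquad|D^\alpha\partial_if_j(y)|\lesssim1.\tag{1}$$

The first two bounds control relative noise, so that corrections keep $f$ positive. The third says that a small coordinate has a small effect on all the others.

## 5 Exact estimates from waiting times

Flip each coin at the ticks of its own Poisson clock of rate one. The heads of coin $i$ then form a Poisson process of rate $x_i$. Let $T_i$ be the time of the $k$-th head, and let $y_i:=k/T_i$, with $y_i=0$ if $x_i=0$.

The vector $y$ has the law of $x\oslash\gamma_k$. Here the coordinates of $\gamma_k$ are independent Gamma variables with shape $k$ and mean one. We define
$$A_kh(x):=\mathbb E\,h(x\oslash\gamma_k).$$
The estimate $f(y)$ is in $K$, but its mean $A_kf(x)$ need not be $x$. A random choice of $k$ removes the bias.

**Theorem 5.1 (Debiasing).** *There are an integer $k_0$ with $16\le k_0\lesssim1$ and maps $Z_r:\mathbb R^m_{\ge0}\to K$, $r\ge0$, with $Z_r(0)=0$ and Lipschitz constants $\lesssim1$ uniformly in $r$. With $k_r:=2^rk_0$ and $p_r:=\frac35(\frac25)^r$, they satisfy*
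$$\sum_{r\ge0}p_r\,A_{4k_r}Z_r(x)=x\qquad(x\in K).$$

*Proof sketch.* Extrapolation cancels the second-order term, so consecutive levels differ by order $k_r^{-3/2}$. This decays faster than $p_r$, while $\sum_rp_rk_r$ is finite. By (1), the corrections are smaller than $f$ in every coordinate. ∎

A direct evaluation of $Z_r(y)$ must wait for the rarest coin. The next result avoids this wait.

**Theorem 5.2 (Lazy evaluation).** *Let $k\ge2$. Let $Z:\mathbb R^m_{\ge0}\to K$ be $C$-Lipschitz for the maximum norm, with $Z(0)=0$. There is a procedure that, for every $x\in[0,1]^m$, returns $Y\in K$ with*
$$\mathbb EY=A_kZ(x),\qquad\|Y\|_\infty\lesssim C,\qquad\mathbb E[\text{number of flips}]\lesssim k .$$

*Proof sketch.* We split $Z(y)$ into pieces in $K$, one for each coin. Piece $i$ has size $\lesssim Cy_i$ and can be estimated in expected time $\lesssim k/x_i$. We do this only after one flip of coin $i$ shows heads. The probability $x_i$ of this event cancels the factor $1/x_i$. ∎

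## 6 Perfect matchings in polynomial time

Let $x$ be an $n\times n$ doubly stochastic matrix with $n\ge2$, and let $P_\pi$ be the matrix of a permutation $\pi$. To sample a column from row $i$, we flip uniformly chosen coins of that row until one shows heads. This race (Dughmi et al., 2017) returns $j$ with probability $x_{ij}$ and uses $n$ flips in expectation.

A *cycle step* from $\pi$ uses the Markov chain $Q_{ab}:=x_{a\pi(b)}$ on the rows. Start it at a uniform row, and stop at the first return to that row. Erase the intermediate loops in chronological order, so that a simple cycle $c$ through the start remains. With probability $1/|c|$, give row $a$ the column $\pi(b)$ for every arc $a\to b$ of $c$. Otherwise keep $\pi$.

**Lemma 6.1 (Cycle step).** *A cycle step uses at most $n$ row samples in expectation. Its result $\pi'$ satisfies $\mathbb EP_{\pi'}=(1-\frac1n)P_\pi+\frac1nx$.*

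Thus the memory of the start fades at a known rate. We cancel what remains with a splitting $x=\vartheta P_\pi+(1-\vartheta)x'$, of the Doeblin type used by Li et al. (2026, Theorem 3.2). The number $\vartheta$ stays unknown, but we can simulate the rows of $x'$.

**The factory.**

1. *Start.* Take $\lceil n\log(8n)\rceil$ cycle steps from the identity, and call the result $\pi$. Flip the coins $(i,\pi(i))$ one after another, each until it shows two heads. If this test does not finish within $16n^2$ flips in total, repeat Stage 1.
2. *Define a new row sampler.* Let $G_i$ denote the number of flips of coin $(i,\pi(i))$ up to its first head. Let $U_i$ denote the number up to its second head, minus one. Every use of these variables takes fresh flips. To sample row $i$, draw $j$ from row $i$ of $x$. If $j=\pi(i)$, reject and start again with probability $G_i/(G_i+\sum_{l\ne i}U_l)$.
3. *Finish.* Draw $\Sigma:=\sum_lU_l$. Choose $\tau$ at random from two consecutive integers so that $\mathbb E[(1-1/n)^\tau\mid\Sigma]=1/\Sigma$. Take $\tau$ cycle steps from $\pi$ with the new row sampler, and return the result.

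**Theorem 6.2 (Matchings).** *For every doubly stochastic $x$, this algorithm returns a permutation matrix with mean exactly $x$. It uses $O(n^4\log n)$ flips and polynomial time, both in expectation.*

## 7 Conclusion

The vertex–facet slack determines the cost of exact sampling from coins, up to a polynomial. Small entries of the unknown point are not an obstruction, because a weight-free projection confines their effect to their own scale. Thus, for $0/1$ polytopes, the existence of a factory already implies a polynomial number of flips. Appendix C states the limits of these results.

**AI use statement.** An AI model produced this paper, including its proofs. The proofs have not been checked by a proof assistant.

---

# Appendix

**Roadmap.** Appendix A lists the standard facts that we use. Appendix B proves all results in numbered steps, with Theorem 3.1 after its ingredients. Appendix C discusses limits and open problems.

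## A Auxiliary results

**Fact A.1 (Waiting times).** In a Poisson process of rate $x>0$, the $k$-th arrival $T$ has density $x^kt^{k-1}e^{-xt}/(k-1)!$. Given $T$, the earlier arrivals are $k-1$ independent uniform points of $[0,T]$. A clock of rate one ticks $\mathbb E\tau$ times in expectation up to a stopping time $\tau$.

**Fact A.2 (Beta and Gamma variables).** Let $k<k'$. Let $\beta$ have independent coordinates with law $(k'/k)\,\mathrm{Beta}(k,k'-k)$. They have mean one and variance
$$v_{k,k'}:=\frac{k'-k}{k(k'+1)}\le\frac1k.$$
If $\beta$ and $\gamma_{k'}$ are independent, then $\beta\odot\gamma_{k'}$ has the law of $\gamma_k$. For $k\ge16$, a coordinate $\gamma$ of $\gamma_k$ satisfies $\mathbb E(\gamma-1)^6=O(k^{-3})$ and $\mathbb E\gamma^{-8}\le2^8$.

**Fact A.3 (Excursions).** Let $Q$ be an irreducible chain on a finite set $C$ with stationary law $\nu$. Consider an excursion from $i$, which ends at the first return to $i$.

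(a) The expected number of steps that start at $a$ is $\nu_a/\nu_i$ (Norris, 1997, Section 1.7).

(b) Let $\Delta(A)$ be the principal minor of $I-Q$ on $A$, with $\Delta(\emptyset)=1$. Loop erasure gives a fixed simple cycle $c\ni i$ with probability
$$\frac{\Delta(C\setminus c)}{\Delta(C\setminus\{i\})}\prod_{(a\to b)\in c}Q_{ab}.$$
This is the last-exit decomposition, with each Green function written by Cramer's rule (Lawler and Limic, 2010, Chapter 9).

## B Proofs

### B.1 Proofs for Section 4

**Proof of Lemma 4.1.** Let $\rho$ denote the restriction to the coordinates outside $S^\circ$.

⟨1⟩1. Every $u\in L$ satisfies $\|u-R_Su\|_2\lesssim\|\rho u\|_\infty$.

*Proof.* Let $\delta:=\|\rho u\|_\infty$. By (F2), the vector $z:=u+\delta w_{[m]}+tw_S$ is in $K$ for large $t$. Its entries outside $S^\circ$ are at most $(M+1)\delta$.

Decompose $z$ by (F1). A term supported in $S^\circ$ belongs to $L_S$. In any other term, the vertex has an entry of at least $\zeta$ outside $S^\circ$, so its coefficient is at most $(M+1)\delta/\zeta$. Thus $u$ is within $M\delta+M(M+1)\delta$ of $L_S$ in the maximum norm.

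⟨1⟩2. Q.E.D.

*Proof.* By ⟨1⟩1, $\rho u\mapsto u-R_Su$ is a well-defined linear map on $\rho L$ with norm $\lesssim1$. Its values are in $L$ and are orthogonal to $L_S$. Define $\Lambda_Sy$ by applying it to the orthogonal projection of $\rho y$ onto $\rho L$. ∎

**Proof of Lemma 4.2.** Let $S:=S(y/\theta)$ and $S':=S(y/(2\theta))$. Almost surely,
$$\{i:y_i\ge4\theta\}\subseteq S'\subseteq\{i:y_i\ge2\theta\}\subseteq S\subseteq\{i:y_i>\theta\}.\tag{2}$$

⟨1⟩1. Part (a) holds.

*Proof.* Lemma 4.1 gives the norm bound. If no $y_i$ is in $(\theta,4\theta)$, then $S=S'$ and $R_S\Lambda_{S'}=0$. The entry $(j,l)$ of $R_S\Lambda_{S'}$ is zero unless $j\in S^\circ$ and $l\notin S'^\circ$. By (2), these conditions imply $b_j(y)>\theta$ and $b_l(y)<4\theta$.

⟨1⟩2. Part (b) holds.

*Proof.* At most $2m$ scales contribute, and every term has range in $L$. Let $u\in L$. Because $L_{S'}\subseteq L_S$, we have $R_S\Lambda_{S'}u=R_Su-R_{S'}u$. Thus the sum over $\theta$ telescopes. The set $S$ is $[m]$ for small $\theta$ and empty for large $\theta$, so the sum is $u$.

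⟨1⟩3. Q.E.D.

*Proof.* Let $y\in K$. By (a) and (F3), $\Pi_\theta(y)$ reads only coordinates with $y_l<4M\theta$, and it writes only to coordinates with $y_j>\theta$. Thus its contribution to coordinate $j$ in (c) is $\lesssim\theta\|C\|_\infty$. Sum over $\theta<y_j$. ∎

**Proof of Theorem 4.3.** We work with $y>0$ until the last step. Let $\kappa(t):=t\,(1-\chi(t/(4M)))$, applied entrywise. It equals $t$ for $t\le4M$ and $0$ for $t\ge8M$. Define
$$q_j(u):=\Pr[j\in S(u)^\circ],\qquad\varphi_j(u):=q_j(u)-q_j(u/2),\qquad w(u):=\mathbb E\,w_{S(2u)}\in K.$$

Call a smooth function $h(u)$ *tame* if it has two properties. Its partial derivatives of orders $0$ to $4$ are $\lesssim1$, and $\partial_ih=0$ wherever $u_i\ge8M$.

⟨1⟩1. The functions $\varphi_j$ and the entries of $w(u)$ and $\Pi_1(u)\kappa(u)$ are tame. Every tame $h$ satisfies, for $|\alpha|\le3$,
$$\big|D^\alpha[h(y/\theta)]\big|\lesssim1,\qquad\big|D^\alpha\partial_i[h(y/\theta)]\big|\lesssim1/\theta.\tag{3}$$

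*Proof.* Take a function of the random sets that is bounded by $B$. Its expectation is multi-affine in the inclusion probabilities, and its $r$-th partial derivatives in them are at most $2^rB$. The chain rule and Lemma 4.1 then give tameness.

The operators $D_i$ commute with dilations. Each factor $u_i$ that they produce multiplies a derivative in $u_i$, which vanishes unless $u_i\le8M$. This gives (3).

⟨1⟩2. Let $g(y):=\sum_\theta\theta\,\Pi_\theta(y)\kappa(y/\theta)\in L$. Then $g(y)=y$ for $y\in K$. For $|\alpha|\le3$, we have $|D^\alpha g_j|\lesssim b_j$ and $|D^\alpha\partial_ig_j|\lesssim1$.

*Proof.* If $y\in K$, then $\Pi_\theta(y)$ reads only coordinates with $y_l<4M\theta$. There $\theta\kappa(y_l/\theta)=y_l$, so $g(y)=\Pi(y)y=y$.

In general, $\Pi_\theta(y)=\Pi_1(y/\theta)$. By Lemma 4.2(a), all but $3m$ terms vanish near a given $y$. Coordinate $j$ of a term vanishes near $y$ unless $\theta\le b_j(y)$. Apply (3) to each remaining term.

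⟨1⟩3. The numbers $\varphi_j(y/\theta)$ are nonnegative, and their sum over $\theta$ is one. They vanish unless $\theta<b_j(y)<4\theta$. Also, $w_l(y/\theta)\ge1$ if $b_l(y)\ge\theta$, and $w_l(y/\theta)=0$ if $b_l(y)\le\theta/2$.

*Proof.* We have $q_j(u)=0$ if $b_j(u)\le1$, and $q_j(u)=1$ if $b_j(u)\ge2$. This gives the sign and the support of $\varphi_j$, and the sum telescopes. The claims on $w$ follow in the same way from (F2).

⟨1⟩4. Choose $C_1\lesssim1$ with $|g_j|\le C_1b_j$ for all $j$, and let
$$f(y):=g(y)+4(C_1+1)\sum_{j,\theta}\theta\,\varphi_j(y/\theta)\,\big(1-\chi(2g_j(y)/\theta)\big)\,w(y/\theta).$$
Then $f(y)=y$ for $y\in K$, and $f_j\ge b_j/8$ for every $y>0$. Thus $f(y)\in K$.

*Proof.* Let $y\in K$ and $\varphi_j(y/\theta)\ne0$. Then $g_j=y_j\ge b_j>\theta$, so the factor $1-\chi$ vanishes. This gives the first claim.

Every added term is in $K$, so the lower bound is clear if $g_j\ge b_j/8$. Otherwise $2g_j/\theta<1$ whenever $\varphi_j(y/\theta)\ne0$, and the factor $1-\chi$ equals one. By ⟨1⟩3, the terms with index $j$ then add at least $(C_1+1)b_j$ to coordinate $j$.

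⟨1⟩5. The derivative bounds in (1) hold.

*Proof.* Near a given $y$, only the terms with $\theta\le b_j(y)\le4\theta$ matter. There are at most $3m$ of them. For these terms, ⟨1⟩2 shows that $g_j/\theta$ satisfies the bounds (3) at $y$. By the chain and product rules, so does the whole product that multiplies $\theta$. Coordinate $l$ of this product vanishes near $y$ unless $\theta\le2b_l(y)$. Multiply by $\theta$ and sum.

⟨1⟩6. Q.E.D.

*Proof.* By (1), $f$ has Lipschitz constant $\lesssim1$, so it extends to $y\ge0$. The cone $K$ is closed, and its positive vectors are dense in it. Thus the extension has values in $K$ and fixes $K$. ∎

### B.2 Proofs for Section 5

**Proof of Theorem 5.1.** For a map $h$, let $\|h\|_*$ be the supremum of $|h_j(y)|/b_j(y)$ and $|\partial_ih_j(y)|$ over $y>0$ and all $i,j$. With $\beta$ as in Fact A.2, let $B_{k,k'}f(y):=\mathbb Ef(y\oslash\beta)$. Then $A_{k'}B_{k,k'}f=A_kf$.

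⟨1⟩1. There is a map $f^{[2]}$ with $\|f^{[2]}\|_*\lesssim1$ such that, for all $16\le k<k'$,
$$\big\|B_{k,k'}f-f-v_{k,k'}f^{[2]}\big\|_*\lesssim k^{-3/2}.$$

*Proof.* Let $f^{[2]}(y):=\frac12\sum_i\partial^2_{\beta_i}f(y\oslash\beta)|_{\beta=\mathbf 1}$, and let $\Gamma(\beta):=\max(1,\max_i1/\beta_i)$. A derivative in $\beta_i$ acts on a function of $y\oslash\beta$ as $-\beta_i^{-1}D_i$. Also, $b_j(y\oslash\beta)\le\Gamma b_j(y)$.

Thus, by (1), the $\beta$-derivatives of $f_j(y\oslash\beta)$ of order at most three are $\lesssim\Gamma^4b_j(y)$. Those of $\partial_{y_i}[f_j(y\oslash\beta)]=\beta_i^{-1}(\partial_if_j)(y\oslash\beta)$ are $\lesssim\Gamma^4$. In particular, $\|f^{[2]}\|_*\lesssim1$.

Expand both functions to second order at $\beta=\mathbf 1$, and take expectations. The linear terms and the mixed quadratic terms have mean zero. On the segment from $\mathbf 1$ to $\beta$, the function $\Gamma$ is at most $\Gamma(\beta)$. Thus the remainder has norm
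$$\lesssim\mathbb E\big[\|\beta-\mathbf 1\|_\infty^3\Gamma^4\big]\le\big(\mathbb E\|\beta-\mathbf 1\|_\infty^6\big)^{1/2}\big(\mathbb E\Gamma^8\big)^{1/2}.$$
By Fact A.2 and Jensen's inequality, a convex function of $\beta_i$ has expectation at most that of the same function of a coordinate of $\gamma_k$. Thus the right side is $\lesssim k^{-3/2}$. The same moments justify differentiation under the expectation.

⟨1⟩2. Let $h_k:=2f-3B_{2k,4k}f+B_{k,4k}f$. Then $\|h_k\|_*\lesssim k^{-3/2}$.

*Proof.* We have $v_{2k,4k}=1/(4k+1)$ and $v_{k,4k}=3/(4k+1)$. Thus the terms $f$ and $f^{[2]}$ of ⟨1⟩1 cancel.

⟨1⟩3. Let
$$Z_r:=2B_{2k_0,4k_r}f-B_{k_0,4k_r}f+h_{k_r}/p_r.$$
For a suitable $k_0\lesssim1$, every $Z_r$ has values in $K$ and Lipschitz constant $\lesssim1$, and $Z_r(0)=0$.

*Proof.* Because $2^{-3/2}<2/5$, steps ⟨1⟩1 and ⟨1⟩2 give
$$\|Z_r-f\|_*\lesssim k_0^{-1}+k_r^{-3/2}/p_r\lesssim k_0^{-1}.$$
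Choose $k_0$ so that this norm is at most $1/8$ for all $r$. Then $Z_r\ge0$ by (1). The values of $Z_r$ are in $L$, and hence in $K$. The bounds extend to $y\ge0$ by continuity, and $Z_r(0)=0$ because $f(0)=0$.

⟨1⟩4. Q.E.D.

*Proof.* Let $\psi_k:=2A_{2k}f(x)-A_kf(x)$. Then
$$A_{4k_r}Z_r(x)=\psi_{k_0}+(\psi_{k_{r+1}}-\psi_{k_r})/p_r.$$
The $p_r$ sum to one, so the series telescopes to $\lim_k\psi_k$. This limit is $f(x)=x$, because $f$ is Lipschitz and $\mathbf 1\oslash\gamma_k\to\mathbf 1$ in mean. ∎

**Proof of Theorem 5.2.** By scaling, assume that $C=1$. For $z=\sum_a\lambda_av_a$ as in (F1) and $\delta\ge0$, let
$$\operatorname{sh}(z,\delta):=\sum_a(\lambda_a-\delta/\zeta)_+\,v_a .$$

⟨1⟩1. Entrywise, $(z-M\delta)_+\le\operatorname{sh}(z,\delta)\le(z-\delta)_+$.

*Proof.* Each of the $m$ terms loses at most $\delta/\zeta$ in each coordinate. If coordinate $j$ stays positive, then some term has $\lambda_a>\delta/\zeta$ and $(v_a)_j\ge\zeta$. This term loses at least $\delta$ there.

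⟨1⟩2. We split $Z(y)$ by levels. The *level* of $i$ is the smallest integer power of $2M$ that is at least $y_i$. It is zero if $y_i=0$. The *leader* of an occupied positive level is its coordinate with the smallest $T_i$.

Let $i$ be a leader with level $\theta$. Call the coordinates of lower level *late*. Let $\theta'$ be the largest level of a late coordinate, or zero if there is none. Let $z$ be the value of $Z$ after we set the late coordinates of $y$ to zero. Let $z^-$ be its value after we also set those of level $\theta$ to zero. Define
$$W_i:=\operatorname{sh}(z,2\theta')-\operatorname{sh}(z^-,2\theta),$$
and let $W_i:=0$ if $i$ is not a leader. Then $Z(y)=\sum_iW_i$.

*Proof.* The sum telescopes over the occupied levels to $\operatorname{sh}(Z(y),0)=Z(y)$. For the highest level, $z^-=Z(0)=0$.

⟨1⟩3. For a leader $i$, write $z=\sum_a\lambda_av_a$ and $\mu_a:=\min(\lambda_a,\theta/m)$. Then
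$$W_i=W_i^0+\sum_{a:\,\mu_a>0}\mu_a(1-\eta_a)v_a,\qquad\eta_a:=\min\Big(1,\frac{2\theta'}{\zeta\mu_a}\Big),$$
where $W_i^0:=\operatorname{sh}(z,\theta/M)-\operatorname{sh}(z^-,2\theta)$ is in $K$ and satisfies $\|W_i^0\|_\infty\le(2M+1)\theta$.

*Proof.* We have $2\theta'\le\theta/M$ and $M\zeta=m$. The formula follows from the identity
$$(\lambda-\delta)_+-(\lambda-\delta^*)_+=(\min(\lambda,\delta^*)-\delta)_+\qquad(\delta\le\delta^*).$$
The Lipschitz bound gives $\|z-z^-\|_\infty\le\theta$. By ⟨1⟩1,
$$0\le(z-\theta)_+-(z^--2\theta)_+\le W_i^0\le z-z^-+2M\theta.$$

⟨1⟩4. Run all clocks until time $2Mk/\theta$, where $\theta$ is the level of $i$. This time is in $(T_i,2MT_i]$. It determines whether $i$ is a leader, which coordinates are late, and the values $W_i^0,\mu_a,v_a$.

*Proof.* We have $\theta/(2M)<k/T_i\le\theta$. A coordinate $j$ has level at least $\theta$ exactly when $T_j<2Mk/\theta$.

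⟨1⟩5. For each $a$ with $\mu_a>0$, we can compute $\hat\eta_a\in[0,1]$ with $\mathbb E[\hat\eta_a\mid T]=\eta_a$.

*Proof.* Let $s:=s_a:=16M/(\zeta\mu_a)$, and let $T_j^1$ be the time of the first head of coin $j$. *Flag* a late coordinate $j$ if $T_j^1\le s$ or $T_j\le ks$. The flags are known at time $ks$.

By Fact A.1, the conditional probability of a flag, given $T$, is a known function $\phi(T_j)$. It equals one if $T_j\le ks$. For larger finite $T_j$,
$$\phi(T_j)=1-(1-s/T_j)^{k-1}\ge\frac{(k-1)s}{2T_j}\ge\frac{ks}{4T_j}.$$

Let $j^*$ be the late coordinate with the smallest finite $T_j$, if there is one. Its level is $\theta'$, so $\theta'\le2Mk/T_{j^*}$. Therefore
$$\eta_a\le\min\Big(1,\frac{ks}{4T_{j^*}}\Big)\le\phi(T_{j^*}).$$

If there is no flag, put $\hat\eta_a:=0$. Otherwise run the clocks until $T_{j^*}$ is known, and put
$$\hat\eta_a:=\eta_a\,\mathbf 1[j^*\text{ is flagged}]\,/\,\phi(T_{j^*}).$$
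This has the required range and conditional mean. If $j^*$ does not exist, then almost surely there is no flag, and $\hat\eta_a=\eta_a=0$.

⟨1⟩6. For a leader $i$, select index $a$ with probability $\mu_a/\theta$, and select no index with the remaining probability. Put $\hat W_i:=W_i^0+\theta(1-\hat\eta_a)v_a$, without the last term if no index is selected. For other $i$, put $\hat W_i:=0$. Then
$$\hat W_i\in K,\qquad\mathbb E[\hat W_i\mid T]=W_i,\qquad\|\hat W_i\|_\infty\lesssim k/T_i.$$
The expected clock time is $\lesssim\mathbb ET_i$. These claims also hold if $T_i$ is redefined as the time of head number $k-1$, still with $y_i=k/T_i$.

*Proof.* The probabilities are valid because $\mu_a\le\theta/m$. Steps ⟨1⟩3 and ⟨1⟩5 give the three displayed claims. If $a$ is selected, then step ⟨1⟩5 needs the clocks at most until time
$$ks_a+\sum_{j\text{ late}}T_j\,\mathbf 1[T_j^1\le s_a].$$

Fix $j\ne i$. If $j$ is late, then $\mu_a$ and $s_a$ equal the values computed with $y_j$ replaced by zero. These values are independent of the clock of $j$. So we may use them and drop the condition that $j$ is late. For fixed $s$ and $x_j>0$,
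$$\mathbb E\big[T_j\mathbf 1[T_j^1\le s]\big]\le s+(x_js)\,\frac{k-1}{x_j}=ks.$$
A coin with $x_j=0$ contributes nothing. For either set of values,
$$\sum_{a:\,\mu_a>0}\frac{\mu_a}{\theta}\,ks_a\le\frac{16Mmk}{\zeta\theta}\le16M^2T_i.$$
With ⟨1⟩4, the expected time is at most $(2M+16mM^2)\,\mathbb ET_i$. We used no property of the law of $T_i$ except its independence of the other clocks.

⟨1⟩7. Q.E.D.

*Proof.* For each $i$, flip coin $i$ once. On tails, put $Y_i:=0$. On heads, start fresh clocks and let $T_i$ be the time of head number $k-1$. Compute $\hat W_i$, and put $Y_i:=T_i\hat W_i/(k-1)$. Return $Y:=\sum_iY_i$.

By Fact A.1, the density of the $k$-th head at $t$ is $x_it/(k-1)$ times the density of head number $k-1$. Thus $\mathbb EY_i$ equals the mean of $W_i$ under the original law of $T$. Both are zero if $x_i=0$. By ⟨1⟩2, $\mathbb EY=A_kZ(x)$.

Step ⟨1⟩6 gives $Y\in K$ and $\|Y\|_\infty\lesssim1$. Run $i$ occurs with probability $x_i$, and it then takes expected time $\lesssim(k-1)/x_i$. The $m$ clocks therefore use $\lesssim k$ flips in expectation. ∎

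### B.3 Proofs for Section 3

**Proof of Theorem 3.1.**

⟨1⟩1. $N(P)\ge1/\zeta$.

*Proof.* Let $F$ and $v$ attain the minimum that defines $\zeta$. Let $x'$ be in the relative interior of $F$. On input $x'$ the output is almost surely in $F$, and on input $v$ it is almost surely $v$.

Fix a finite sequence of flips and outcomes. Consider the probability that the factory sees this sequence, halts, and returns $v$. It is the product of the outcome probabilities and a factor that does not depend on the input. This factor must be zero if all the outcomes are possible at $x'$.

Thus, on input $v$, the factory almost surely sees an outcome that is impossible at $x'$. The probability of such an outcome is a slack that vanishes at $x'$, and hence on $F$. Its value at $v$ is at most $\zeta$, and each coin has at most one such outcome. A union bound over the flips gives $1\le\zeta\,\mathbb E_v[\text{number of flips}]$ if $\zeta>0$. If $\zeta=0$, no such outcome can occur, so there is no factory.

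⟨1⟩2. Let $\zeta>0$. For $x\in P$, we can sample $Y\in K$ with $\mathbb EY=x$ and $\ell(Y)\le C_2$, where $C_2\lesssim1$ is a known number. The expected number of flips is $\lesssim1$.

*Proof.* Choose $r$ with probability $p_r$, and apply Theorem 5.2 to $Z_r$ with $k=4k_r$. Theorem 5.1 gives the mean, and (F1) gives the bound on $\ell(Y)$. The cost is $\lesssim\sum_rp_rk_r=3k_0$.

⟨1⟩3. Q.E.D.

*Proof.* Write $Y=\sum_a\lambda_av_a$. Return $v_a$ with probability $\lambda_a/C_2$, and otherwise repeat ⟨1⟩2 independently. A round succeeds with probability $\ell(x)/C_2=1/C_2$. The mean of the output is therefore $(x/C_2)/(1/C_2)=x$. By Wald's identity, the total cost is $\lesssim1$. Finally, $M\le2d/\zeta$. ∎

**Proof of Corollary 3.2.** Every slack is $0$ or $1$ at a $0/1$ vertex, so $\zeta\in\{0,1\}$. Apply Theorem 3.1. A totally unimodular system with integral right side cuts the cube in a polytope with integral vertices. This polytope is an affine section of the cube, so $\zeta>0$. A polytope with one vertex needs no flips. ∎

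### B.4 Proofs for Section 6

**Proof of Lemma 6.1.**

⟨1⟩1. An excursion takes on average one step from each state of its communicating class $C$. Thus its expected length is at most $n$.

*Proof.* The matrix $Q$ is doubly stochastic. Hence every class is closed and has a uniform stationary law. Apply Fact A.3(a).

⟨1⟩2. The probability $\omega(c)$ that the excursion from $i$ erases to $c$ is the same for all $i\in c$.

*Proof.* The left and right kernels of $I-Q$ on $C$ are both spanned by $\mathbf 1$. Thus its adjugate is a multiple of $\mathbf 1\mathbf 1^\top$, and $\Delta(C\setminus\{i\})$ does not depend on $i$. Apply Fact A.3(b).

⟨1⟩3. For $a\ne b$, we have $\sum_{c\ni(a\to b)}\omega(c)=Q_{ab}$.

*Proof.* Start the excursion at $b$. Its last step is never erased, so the sum is the probability that this step is $a\to b$. The excursion uses this arc at most once. By ⟨1⟩1, it uses it $Q_{ab}$ times in expectation.

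⟨1⟩4. Q.E.D.

*Proof.* By ⟨1⟩2, the step applies $c$ with probability $\sum_{i\in c}\omega(c)/(n|c|)=\omega(c)/n$. By ⟨1⟩3, $\Pr[\pi'(a)=j]=x_{aj}/n$ for $j\ne\pi(a)$. The row sums determine the remaining entries. ∎

**Proof of Theorem 6.2.** For a candidate $\pi$, let $a_i:=x_{i\pi(i)}$ and $H:=\sum_i1/a_i\in[n,\infty]$. Let $B:=16n^2$.

⟨1⟩1. An attempt of Stage 1 passes with probability at least $3/4$. Thus Stage 1 uses $O(n^3\log n)$ flips in expectation.

*Proof.* Lemma 6.1 gives the entrywise bound $\mathbb EP_\pi\le x+I/(8n)$. Given $\pi$, the untruncated test needs $2H$ flips in expectation. By Markov's inequality, it fails with probability at most $\sum_i\min(1,2/(Ba_i))$. The expectation of this sum is at most $2n^2/B+1/8=1/4$. A cycle step uses at most $n^2$ flips in expectation.

⟨1⟩2. The accepted permutation has all $a_i>0$, and it satisfies $\mathbb E[H\log H]=O(n^2\log n)$.

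*Proof.* Each tested coin must show two heads within $B$ flips. Thus, given $\pi$, the test passes with probability at most $\min(1,Ba_i)^2$, for every $i$. For one attempt, the bound on $\mathbb EP_\pi$ gives
$$\mathbb E[H;\text{ pass}]\le\sum_{x_{ij}>0}\Big(x_{ij}+\frac{\mathbf 1[i=j]}{8n}\Big)\min\Big(\frac1{x_{ij}},B\Big)\le3n^2.$$
Also, $H\le n/\min_ia_i$ gives $\mathbb E[H^2;\text{ pass}]\le n^2B^2$. Now use $\log H\le4\log n+H/n^4$, and divide by the probability of a pass.

⟨1⟩3. Fix the accepted $\pi$, and let $\vartheta:=\mathbb E[1/\Sigma]$. Then $\vartheta\le1/2$, and for every $i$,
$$\vartheta=a_i\,\mathbb E\Big[\frac{G_i}{G_i+\sum_{l\ne i}U_l}\Big]\le a_i.$$

*Proof.* We have $\Sigma\ge n\ge2$. For $t\ge1$,
$$\Pr[U_i=t]=t\,a_i^2(1-a_i)^{t-1}=a_i\,t\,\Pr[G_i=t].$$
Insert this into the definition of $\vartheta$.

⟨1⟩4. Stage 2 samples the rows of the doubly stochastic matrix $x':=(x-\vartheta P_\pi)/(1-\vartheta)$. Each sample uses $O(H)$ flips in expectation.

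*Proof.* By ⟨1⟩3, $x'\ge0$. One attempt returns $j$ with probability $x_{ij}-\vartheta\mathbf 1[j=\pi(i)]$. It succeeds with probability $1-\vartheta\ge1/2$, and it uses at most $n+2H$ flips in expectation.

⟨1⟩5. Given $\pi$, the output has mean $x$.

*Proof.* The cycle steps of Stage 3 use fresh flips, so they are independent of $\tau$. We have $\mathbb E(1-1/n)^\tau=\vartheta$. By Lemma 6.1 for $x'$, the mean of the output is $\vartheta P_\pi+(1-\vartheta)x'=x$.

⟨1⟩6. Q.E.D.

*Proof.* We have $\tau\le n\log\Sigma+1$ and $\mathbb E[\Sigma\mid\pi]\le2H$. By Jensen's inequality, Stage 3 takes $O(n\log H)$ cycle steps in expectation. Each uses $O(nH)$ flips in expectation. By ⟨1⟩1 and ⟨1⟩2, the total is $O(n^4\log n)$.

All private choices have rational probabilities. Their bit lengths are polynomial in $n$ and in the logarithms of the flip counters. Thus the expected running time is polynomial. ∎

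## C Discussion

**Limits.** We have not computed the exponent $c$, and the proof gives a large one. Theorem 3.1 bounds flips only. Its projection averages over exponentially many sets, so we claim polynomial running time only for matchings.

**Open problems.**

1. *Running time.* Does every $0/1$ affine section of the cube have a factory that runs in polynomial expected time?
2. *Dependence on the slack.* Is $N(P)\le(2d)^{O(1)}/\zeta(P)$?
3. *The exponent for matchings.* What is the true order of $N(P)$ for the Birkhoff polytope?
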